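\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{An Accelerated Proximal Bundle Method for Every Step-Size, without Null Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding Nesterov's momentum to the proximal bundle method gives a single-loop algorithm, APBM, which has an $O(1/k^2)$ rate for step-sizes up to $1/L$ and tolerates larger ones in experiments. We ask whether memory alone, with no descent test, null step, or line search, can remove the step-size restriction. For APBM it cannot. For every step-size above $3/(2L)$, APBM can stall on a smooth strongly convex function for a number of iterations exponential in the dimension, even with all past cuts and the exact optimal value in its model. The answer changes once the model is contracted toward the last iterate. We prove that the contracted method has a dimension-free $O(1/k^2)$ rate for \emph{every} fixed step-size, using only $O(\log k)$ cuts. This holds on bounded feasible sets, and for unconstrained problems with a bounded solution set. Without momentum, the same argument recovers the classical $O(\epsilon^{-3})$ complexity of bundle methods on nonsmooth problems while accepting every step.
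\end{abstract}

\section{Introduction}
We study the convex optimization problem
\begin{equation}\label{problem}
\underset{x\in X}{\operatorname{minimize}}~~f(x),
\end{equation}
where $X\subseteq\R^n$ is closed and convex, possibly all of $\R^n$, and $f:\R^n\to\R$ is convex and, unless stated otherwise, $L$-smooth. The main tuning parameter of a first-order method for \eqref{problem} is its step-size $\gamma$.

Gradient descent and accelerated gradient descent (AGD) \cite{nesterov83,fista} require $\gamma=O(1/L)$. The proximal point method and its accelerated version \cite{guler} converge for every $\gamma>0$, but need the proximal map of $f$. The proximal bundle method (PBM) replaces $f$ in this map by a model built from past cutting planes. It also converges for every $\gamma$. Its complexity is $O(\epsilon^{-3})$ for Lipschitz functions \cite{kiwiel00}, $O(\epsilon^{-1})$ for smooth functions \cite{diaz}, and $O(\epsilon^{-(3-\nu)/(1+\nu)})$ for functions with $\nu$-H\"older gradients \cite{liao26}. These guarantees rest on a test: when the model is inaccurate at the new point, the step is rejected and becomes a \emph{null step}. Tests that use the target accuracy give better nonsmooth rates \cite{liang,liao26}.

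Accelerated methods that do not need $\gamma=O(1/L)$ have similar safeguards. The bundle methods in \cite{liao25,fersztand} run an inner loop of null steps, and those in \cite{lan,lin} test the gap between upper and lower bounds. The methods in \cite{nesterov15,florea,lilan} search for the step-size or adapt it. The large-step guarantees for model-based methods in \cite{asi,chadha} assume exact lower bounds or an accuracy condition on the model.

Zheng, Yin, Yang, and Wu \cite{apbm} studied an accelerated proximal bundle method (APBM) with no safeguard at all. They proved an $O(1/k^2)$ rate for $\gamma=1/L$, which is also the guarantee for AGD. Their evidence for the benefit of the bundle is experimental: on a least squares problem, AGD diverged at $\gamma=1.4/L$, whereas APBM with ten cuts worked at $4/L$. An earlier accelerated cutting-plane scheme without null steps \cite{ouorou} has bounds in terms of accumulated model errors. This leaves a basic question: \emph{can the bundle by itself make an accelerated method converge for every step-size?}

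We answer this question, and the answer depends on how the model is combined with the momentum. Our contributions are the following.
\begin{enumerate}
\item We show that a contracted version of APBM has a dimension-free $O(1/k^2)$ rate for every fixed $\gamma>0$, if $X$ is bounded or if $X=\R^n$ and the solution set is bounded. Iteration $k$ uses one oracle call and at most $2\log_2(k+1)$ cuts. To our knowledge, this is the first such guarantee for a first-order method with no test, no step-size adaptation, and no knowledge of $L$ or of the optimal value. For bounded $X$, our dependence on large $\gamma$ is sharp.
\item We show that, without momentum, the orders in $\epsilon$ quoted above for the classical PBM remain valid when every step is accepted.
\item We show that APBM itself is not robust in the worst case. For every $\gamma>3/(2L)$ and each model in \cite{apbm}, it can stall for $e^{\Omega(n)}$ iterations.
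\end{enumerate}

Section \ref{sec:alg} presents the algorithm, and Section \ref{sec:conv} gives its convergence rates. Section \ref{sec:ex} contains the two worst-case examples, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\textbf{Notations and definitions.} The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean. A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, and $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. If $f$ is not differentiable, $\nabla f(x)$ is the subgradient returned by the oracle. The optimal value of \eqref{problem} is $f^\star$, and the cut at the $k$th query point $y^k$ is
\[h^k(x)=f(y^k)+\langle\nabla f(y^k),x-y^k\rangle .\]

\section{Algorithm}\label{sec:alg}
We first derive the method from APBM. We then specify what its model must remember, and finally describe the subproblem.

\subsection{Algorithm development}
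\textbf{APBM} \cite{apbm}: Let $X=\R^n$, $y^1=x^0$, and $t_1=1$. Given convex models with $h^k\le\hat f^k\le f$, the updates are
\begin{align}
x^k&=\arg\min_x~\hat f^k(x)+\frac1{2\gamma}\|x-y^k\|^2,\label{eq:apbm}\\
y^{k+1}&=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1}),\label{eq:mom}
\end{align}
where \cite{apbm} takes $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$.

\textbf{Contracting the model}: We keep \eqref{eq:mom} and shrink the graph of the model toward $x^{k-1}$ by the factor $1/t_k$. Thus \eqref{eq:apbm} becomes
\begin{equation}\label{eq:contracted}
x^k=\arg\min_x~\frac1{t_k}\hat f^k\big(x^{k-1}+t_k(x-x^{k-1})\big)+\frac1{2\gamma}\|x-y^k\|^2 .
\end{equation}
The contraction preserves slopes. Hence, if $\hat f^k=h^k$, both \eqref{eq:apbm} and \eqref{eq:contracted} are the AGD step $x^k=y^k-\gamma\nabla f(y^k)$. With several cuts they differ, because \eqref{eq:contracted} consults the bundle at the look-ahead point $z^k=x^{k-1}+t_k(x^k-x^{k-1})$.

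Writing the updates in terms of $z^k$ and including the constraint gives Algorithm \ref{algo}, which we call contracted APBM (C-APBM). Unless stated otherwise, we use
\begin{equation}\label{eq:t}
t_k=\frac{k+2}3 .
\end{equation}
For $t_k\equiv1$, Algorithm \ref{algo} is PBM with every step accepted.

\begin{algorithm}[ht]
\caption{Contracted Accelerated Proximal Bundle Method (C-APBM)}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $z^0=x^0\in X$, any $\gamma>0$.
\For{$k=1,2,\ldots$}
\State $y^k=(1-1/t_k)x^{k-1}+z^{k-1}/t_k$. Query the oracle at $y^k$ and form $\hat f^k$.
\State $z^k=\arg\min_{z\in X}~\hat f^k(z)+\frac1{2\gamma t_k}\|z-z^{k-1}\|^2$.
\State $x^k=(1-1/t_k)x^{k-1}+z^k/t_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
The three-sequence form is due to Auslender and Teboulle \cite{at}. It is used with general lower models and small step-sizes in \cite{chadha}, and with cutting planes and gap tests in \cite{lan,lin}. The contraction viewpoint is from \cite{doikov}, and coefficients such as \eqref{eq:t} appear in \cite{cd}. What is new here is the memory condition below and the analysis for arbitrary $\gamma$.
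\end{rem}

\subsection{Candidates of the model $\hat f^k$}
Each subproblem produces an \emph{aggregate cut} \cite{kiwiel83},
\begin{equation}\label{eq:agg}
\ell^k(x)=\hat f^k(z^k)+\frac1{\gamma t_k}\langle z^{k-1}-z^k,x-z^k\rangle .
\end{equation}
For convex $\hat f^k$, the optimality of $z^k$ gives $\ell^k\le\hat f^k$ on $X$.

We average these cuts over several time scales. For $q\in Q=\{8,16,32,\ldots\}$, let $\bar\ell_q^1=\tilde\ell_q^1=\ell^1$ and, for $k\ge2$,
\begin{equation}\label{eq:filters}
\bar\ell_q^k=(1-\theta_k)\bar\ell_q^{k-1}+\theta_k\ell^k,\qquad
\tilde\ell_q^k=(1-\theta_k)\tilde\ell_q^{k-1}+\theta_k\bar\ell_q^k,\qquad
\theta_k=\min\Big\{1,\frac q{k+2}\Big\}.
\end{equation}
Let $\ell^k_{\rm all}=\sum_{j\le k}t_j\ell^j/\sum_{j\le k}t_j$, and collect the averages in
\[\mathcal B^k=\{\ell^k_{\rm all}\}\cup\{\bar\ell_q^k,\tilde\ell_q^k:q\in Q\}.\]
This set is finite, since $\bar\ell_q^k=\tilde\ell_q^k=\ell^k$ for $q\ge k+2$. We set $\mathcal B^0=\emptyset$.

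\begin{assumption}\label{asm:model}
For each $k\ge1$, the model $\hat f^k:\R^n\to\R$ satisfies:
\begin{itemize}
\item[(a)] $\hat f^k$ is convex;
\item[(b)] $\hat f^k\ge h^k$ on $X$;
\item[(c)] $\hat f^k\le f$ on $X$;
\item[(d)] $\hat f^k\ge\ell$ on $X$ for every $\ell\in\mathcal B^{k-1}$.
\end{itemize}
\end{assumption}

Conditions (a)--(c) are those of \cite{apbm}. They allow $\hat f^k=h^k$, so they cannot give a guarantee that AGD lacks. Condition (d) is the memory requirement. We consider three models.
\begin{itemize}
\item \textbf{Cutting-plane model}: It keeps all cuts,
\begin{equation}\label{eq:cp}\hat f^k=\max\{h^1,\ldots,h^k\}.\end{equation}
\item \textbf{Polyak cutting-plane model}: It also uses a known bound $\ell_f\le f^\star$,
\begin{equation}\label{eq:pcp}\hat f^k=\max\{\ell_f,h^1,\ldots,h^k\}.\end{equation}
\item \textbf{Averaged-cut model}: It keeps only what Assumption \ref{asm:model} demands, and has at most $2\log_2(k+1)$ pieces,
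\begin{equation}\label{eq:avg}\hat f^k=\max\big(\{h^k\}\cup\mathcal B^{k-1}\big).\end{equation}
\end{itemize}
For the first two models, the averages \eqref{eq:filters} are needed only in the analysis.

\begin{lemma}\label{lem:models}
If $f$ is convex, then the models \eqref{eq:cp}--\eqref{eq:avg} satisfy Assumption \ref{asm:model}.
\end{lemma}
\begin{proof}See Appendix \ref{app:models}.\end{proof}

\subsection{Solving the subproblem}
The dual approach of \cite{apbm} applies. Write $\hat f^k(z)=\max_i(Az+b)_i$, and let $z_\lambda$ be the projection of $z^{k-1}-\gamma t_kA^T\lambda$ onto $X$. The dual of the subproblem maximizes, over the unit simplex, a smooth concave function with gradient $Az_\lambda+b$. Any maximizer $\lambda$ gives $z^k=z_\lambda$. For $X=\R^n$ and the model \eqref{eq:avg}, this is a quadratic program in $O(\log k)$ variables. Updating $\mathcal B^k$ takes $O(n\log k)$ operations.

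\section{Convergence Analysis}\label{sec:conv}
Our main results use the following assumption on the problem.

\begin{assumption}\label{asm:prob}
(a) The function $f$ is convex and $L$-smooth. (b) Problem \eqref{problem} has an optimal solution $x^\star$.
\end{assumption}

We begin with bounded feasible sets.

\begin{theorem}\label{thm:bounded}
Suppose that Assumptions \ref{asm:model}--\ref{asm:prob} hold and that $X$ has diameter at most $D$. Then, for every $\gamma>0$ and $k\ge1$, C-APBM satisfies
\begin{equation}\label{eq:main}
f(x^k)-f^\star\le144\max\Big\{\frac1\gamma,\ \gamma L^2\Big\}\frac{D^2}{(k+2)^2}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:bounded}.\end{proof}

The bound has the optimal order $LD^2/k^2$ at $\gamma=1/L$, and it is symmetric around this value. A step-size that is too large by some factor costs the same as one that is too small by that factor.

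The next theorem treats the unconstrained setting of \cite{apbm}. Here the algorithm is given no problem constant, and the boundedness of its iterates is part of the conclusion.

\begin{theorem}\label{thm:free}
Suppose that Assumptions \ref{asm:model}--\ref{asm:prob} hold and that $X=\R^n$. Run C-APBM with any $\gamma>0$, and let $D_k=\max_{0\le j\le k}\|x^j-x^\star\|$.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for all $k\ge1$,
\[f(x^k)-f^\star\le\frac{C(1+\gamma L)^7D_k^2}{\gamma(k+2)^2}.\]
\item[(ii)] Suppose that the solution set is bounded, so that $\Lambda=\sup\{\|x-x^\star\|:f(x)\le f^\star+1\}$ is finite. Then $\sup_kD_k$ is bounded by a number depending only on $\gamma$, $L$, $\|x^0-x^\star\|$, and $\Lambda$. In particular, $f(x^k)-f^\star=O(1/k^2)$ with a constant independent of the dimension.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:free}.\end{proof}

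With the models \eqref{eq:cp}--\eqref{eq:avg}, part (ii) covers every least squares problem. Indeed, the iterates stay in $x^0$ plus the row space of the data matrix, and the minimizer in that affine space is unique. We have not optimized the exponent $7$, and our bound on $\sup_kD_k$ grows at least exponentially with $\gamma L$.

Both theorems come from the following estimate and its proof. It does not use smoothness.

\begin{lemma}\label{lem:key}
Suppose that Assumptions \ref{asm:model} and \ref{asm:prob}(b) hold, and run Algorithm \ref{algo} with \eqref{eq:t} or with $t_k\equiv1$. If $\{x^\star,z^0,\ldots,z^K\}$ has diameter at most $D$, then for \emph{every} $\kappa\ge1$,
\begin{equation}\label{eq:key}
\sum_{k=1}^K(k+2)\Big[\gamma t_k\big(\hat f^k(z^k)-f^\star\big)+\frac\kappa2\|z^k-z^{k-1}\|^2\Big]\le16\kappa^2(K+2)D^2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:key}.\end{proof}

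The standard proximal inequality gives \eqref{eq:key} for $\kappa=1$. The quadratic term must absorb a model error of size $\frac{\gamma L}2\|z^k-z^{k-1}\|^2$, and this is the source of the restriction $\gamma\le1/L$. Memory lets us choose $\kappa$ freely in the analysis. The reason is that the slopes of the aggregate cuts are differences of iterates, so they telescope under averaging. The averaged cuts are therefore almost flat, and they act as a lower bound on the model. Large moves of $z^k$ force this lower bound to rise, and it cannot rise above $f^\star$.

Applying Lemma \ref{lem:key} without momentum gives a result for nonsmooth problems.

\begin{cor}\label{cor:pbm}
Suppose that Assumptions \ref{asm:model} and \ref{asm:prob}(b) hold. Let $f$ be convex and satisfy, for some $M>0$ and $\nu\in[0,1]$,
\[f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac M{1+\nu}\|x-y\|^{1+\nu}\qquad\forall x,y\in X .\]
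Run Algorithm \ref{algo} with $t_k\equiv1$ and any $\gamma>0$. If $\{x^\star,x^0,x^1,\ldots\}$ has diameter at most $D$, then $\min_{1\le k\le K}f(x^k)-f^\star\le\epsilon$ for every positive integer
\[K\ge64D^2\max\Big\{\frac1{\gamma\epsilon},\ \frac{\gamma M^{4/(1+\nu)}}{\epsilon^{(3-\nu)/(1+\nu)}}\Big\}.\]
A finite $D$ exists if $X$ is bounded, or if $\nu<1$ and the solution set is bounded.
\end{cor}
\begin{proof}See Appendix \ref{app:pbm}.\end{proof}

For fixed $\gamma$, these are the orders in $\epsilon$ proved in \cite{kiwiel00,diaz,liao26} for PBM with the classical descent test, although the dependence on $\gamma$, $M$, and $D$ differs. Lipschitz functions correspond to $\nu=0$.

\section{Worst-Case Examples}\label{sec:ex}
The first example shows that the contraction cannot be omitted. It applies to all convex models with
\begin{equation}\label{eq:sandwich}
h^k\le\hat f^k\le\max\{f^\star,h^1,\ldots,h^k\}.
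\end{equation}
This class contains the Polyak, cutting-plane, Polyak cutting-plane, and two-cut models of \cite{apbm}, with any memory size and any valid lower bound.

\begin{theorem}\label{thm:stall}
Let $\gamma L>3/2$. Let $\{t_k\}$ be nondecreasing with $t_1=1$ and $(t_k-1)/t_{k+1}\to1$. There are $c>0$ and $n_0$, depending only on $\gamma L$ and $\{t_k\}$, with the following property. For each $n\ge n_0$, there are an $L$-smooth, $cL$-strongly convex $f:\R^n\to\R$ and a point $x^0$ with $\|x^0-x^\star\|=1$ such that APBM \eqref{eq:apbm}--\eqref{eq:mom}, with any convex models obeying \eqref{eq:sandwich}, satisfies
\[\|x^k-x^\star\|\le1/c\quad\text{and}\quad f(x^k)-f^\star\ge cL\qquad\text{for all }1\le k\le e^{cn}.\]
\end{theorem}
\begin{proof}See Appendix \ref{app:stall}.\end{proof}

The theorem covers both the coefficients of \cite{apbm} and \eqref{eq:t}. On the same functions, and with the same step-size, C-APBM has an $O(1/k^2)$ rate independent of $n$ by Theorem \ref{thm:free}. Moreover, the two methods coincide for $\hat f^k=h^k$, so Theorem \ref{thm:free} fails without Assumption \ref{asm:model}(d). Theorem \ref{thm:stall} concerns general smooth functions and does not contradict the least squares experiments of \cite{apbm}.

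The second example shows that the factor $\gamma L^2$ in \eqref{eq:main} cannot be improved in a bound valid for all $k$.

\begin{theorem}\label{thm:tight}
Let $\gamma L\ge640$ and $K=\lfloor\gamma L/640\rfloor$. There are a convex $L$-smooth quadratic $f$, a polytope $X$ of diameter $D>0$, and $x^0\in X$ such that C-APBM with the model \eqref{eq:cp} or \eqref{eq:avg} satisfies
\[f(x^K)-f^\star\ge\frac{LD^2}{80K}\ge10^{-6}\,\frac{\gamma L^2D^2}{K^2}.\]
\end{theorem}
\begin{proof}See Appendix \ref{app:tight}.\end{proof}

\section{Conclusion}\label{sec:concl}
Memory can take the place of null steps and line searches. With a contracted model of logarithmic size, an accelerated bundle method keeps its $O(1/k^2)$ rate for every fixed step-size. Without the contraction, even full memory gives no dimension-free guarantee above $3/(2L)$. We have not settled whether $D_k$ in Theorem \ref{thm:free} can be replaced by $\|x^0-x^\star\|$, nor how APBM behaves for $1<\gamma L\le3/2$.

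\appendices

\section{Proof of Lemma \ref{lem:models}}\label{app:models}
Each model is a maximum of affine functions that include $h^k$, which gives (a) and (b). Every element of $\mathcal B^{k-1}$ is a convex combination of $\ell^1,\ldots,\ell^{k-1}$, so on $X$ it is at most $\max_{j<k}\hat f^j$.

The models \eqref{eq:cp} and \eqref{eq:pcp} are nondecreasing in $k$, which gives (d). They satisfy (c) by the convexity of $f$. The model \eqref{eq:avg} satisfies (d) by definition. By induction, it is at most $\max_{j\le k}h^j$ on $X$, which gives (c).

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
In Appendices \ref{app:key}--\ref{app:pbm}, we translate so that $x^\star=0$ and $f^\star=0$. We write
\[\tau_k=k+2,\quad a_k=\gamma t_k,\quad r_k=\|z^k\|,\quad\delta_k=\|z^k-z^{k-1}\|,\quad m_k=\hat f^k(z^k),\quad c_k=-\ell^k(0).\]
Since $\ell^k\le\hat f^k\le f$ on $X$, we have $c_k\ge0$. Evaluating \eqref{eq:agg} at $0$ gives the identity
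\begin{equation}\label{eq:id}
a_km_k+\tfrac12\delta_k^2=-a_kc_k+\tfrac12(r_{k-1}^2-r_k^2).
\end{equation}
Fix $q\in Q$ with $6\kappa\le q<12\kappa$, and let $\theta_k$ be as in \eqref{eq:filters}. For later use, we allow general weights $w_k=\tau_k^\sigma$ with $\sigma\in(0,1]$.

\emph{Step 1: the averaging recursion.} Let $B_k=a_k/\theta_k$, $\rho_1=0$, and $\rho_k=(B_k-a_k)/B_{k-1}$ for $k\ge2$. Terms multiplied by $\rho_1$ are read as zero. Multiplying \eqref{eq:filters} by $B_k$ gives, for $k\ge1$,
\begin{equation}\label{eq:rec}
B_k\bar\ell_q^k=\rho_kB_{k-1}\bar\ell_q^{k-1}+a_k\ell^k,\qquad
B_k\tilde\ell_q^k=\rho_kB_{k-1}\tilde\ell_q^{k-1}+\theta_kB_k\bar\ell_q^k .
\end{equation}
If $\tau_k\le q$, then $\theta_k=1$ and $\rho_k=0$. If $\tau_k>q$, then
\begin{equation}\label{eq:rho}
\rho_k=\frac{a_k}{a_{k-1}}\cdot\frac{\tau_k-q}{\tau_k-1}\le\frac{\tau_k(\tau_k-q)}{(\tau_k-1)^2}=1-\frac{q-2}{\tau_k-1}-\frac{q-1}{(\tau_k-1)^2},
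\end{equation}
with equality under \eqref{eq:t}. Since $q\ge8$, in both cases
\begin{equation}\label{eq:P1}
0\le\rho_k\le1-\tfrac34\theta_k .
\end{equation}

Let $\lambda=1-3/q$. We claim that $w_{k+1}\rho_{k+1}\le(1-\lambda\theta_k)w_k$. This is clear if $\rho_{k+1}=0$. Otherwise $\tau=\tau_k\ge q$, and \eqref{eq:rho} gives
\[\frac{w_{k+1}\rho_{k+1}}{w_k}\le\frac{(\tau+1)^2(\tau+1-q)}{\tau^3}\le\frac{\tau+3-q}\tau=1-\lambda\theta_k,\]
where we used $(2\tau+1)(\tau+1-q)\le2\tau^2$. Consequently, every nonnegative sequence $\{C_k\}$ satisfies
\begin{equation}\label{eq:P2}
\sum_{k=1}^Kw_k(C_k-\rho_kC_{k-1})\ge\lambda\sum_{k=1}^Kw_k\theta_kC_k .
\end{equation}

\emph{Step 2: the intercepts.} Let $\bar c_k=-\bar\ell_q^k(0)\ge0$ and $\tilde c_k=-\tilde\ell_q^k(0)\ge0$. Evaluate \eqref{eq:rec} at $0$, and apply \eqref{eq:P2} first to $B_k\bar c_k$ and then to $B_k\tilde c_k$. Since $\lambda^2\ge1-6/q\ge1-1/\kappa$, we obtain
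\begin{equation}\label{eq:int}
\sum_{k=1}^Kw_ka_kc_k\ge\lambda\sum_{k=1}^Kw_ka_k\bar c_k\ge\Big(1-\frac1\kappa\Big)\sum_{k=1}^Kw_ka_k\tilde c_k .
\end{equation}

\emph{Step 3: using the memory.} Let $p_k$ and $P_k$ be the gradients of $B_k\bar\ell_q^k$ and $B_k\tilde\ell_q^k$. Every element of $\mathcal B^k$ is a convex combination of $\ell^k$ and elements of $\mathcal B^{k-1}$. Since $\ell^k(z^k)=m_k$, Assumption \ref{asm:model}(d) gives
\begin{equation}\label{eq:mem}
m_k\ge\ell(z^k)\qquad\text{for all }\ell\in\mathcal B^k .
\end{equation}
For $\ell=\tilde\ell_q^k$, this reads $a_km_k\ge-a_k\tilde c_k+\theta_k\langle P_k,z^k\rangle$. Subtracting $\kappa-1$ times this inequality from $\kappa$ times \eqref{eq:id} yields
\[a_km_k+\frac\kappa2\delta_k^2\le a_k\big((\kappa-1)\tilde c_k-\kappa c_k\big)+\frac\kappa2(r_{k-1}^2-r_k^2)+(\kappa-1)\theta_k\|P_k\|r_k .\]
Multiply by $w_k$ and sum. By \eqref{eq:int}, the intercept terms have a nonpositive sum. Summation by parts and $\theta_k\le q/\tau_k$ then give
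\begin{equation}\label{eq:master}
\sum_{k=1}^Kw_k\Big(a_km_k+\frac\kappa2\delta_k^2\Big)\le\frac\kappa2\Big(w_1r_0^2+\sum_{k=1}^{K-1}(w_{k+1}-w_k)r_k^2\Big)+(\kappa-1)q\sum_{k=1}^K\frac{w_k}{\tau_k}\|P_k\|r_k .
\end{equation}
No boundedness has been used so far.

\emph{Step 4: the slopes.} The gradient of $a_k\ell^k$ is $z^{k-1}-z^k$. With $u_k=p_k+z^k$, the gradients of \eqref{eq:rec} therefore satisfy
\begin{equation}\label{eq:slopes}
u_k=\rho_ku_{k-1}+(1-\rho_k)z^{k-1},\qquad P_k=\rho_kP_{k-1}+\theta_k(u_k-z^k).
\end{equation}
Thus $u_k$ is a convex combination of $z^0,\ldots,z^{k-1}$, and $\|u_k-z^k\|\le D$. By \eqref{eq:P1} and induction, $\|P_k\|\le\frac43D$.

Take $\sigma=1$. Since $r_k\le D$ and $q<12\kappa$, the right side of \eqref{eq:master} is at most
\[\frac\kappa2\tau_KD^2+16\kappa(\kappa-1)KD^2\le16\kappa^2\tau_KD^2 .\]

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}
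Let $\alpha=\gamma L$ and $v_k=f(x^k)\ge0$. We have $x^k-y^k=(z^k-z^{k-1})/t_k$. Smoothness, the fact that $h^k$ is affine, and Assumption \ref{asm:model}(b) give
\[v_k\le h^k(x^k)+\frac{L\delta_k^2}{2t_k^2}\le\Big(1-\frac1{t_k}\Big)v_{k-1}+\frac{m_k}{t_k}+\frac{L\delta_k^2}{2t_k^2}.\]
Equivalently,
\begin{equation}\label{eq:descent}
\gamma t_k^2v_k-\gamma t_k(t_k-1)v_{k-1}\le a_km_k+\frac\alpha2\delta_k^2 .
\end{equation}
We have $t_1=1$. For $k\ge2$, the AM--GM inequality gives $t_k^2(t_k-1)\le(t_k-\frac13)^3=t_{k-1}^3$. Multiply \eqref{eq:descent} by $\tau_k=3t_k$, sum over $k\le K$, and apply Lemma \ref{lem:key} with $\kappa=\max\{1,\alpha\}$. The result is $3\gamma t_K^3v_K\le48\kappa^2t_KD^2$, which is \eqref{eq:main}.

\section{Proof of Theorem \ref{thm:free}}\label{app:free}
We keep the notation above, with $\kappa=\max\{1,5\alpha/4\}$ and $\sigma=1/(4\kappa)$. In Steps 1 and 2, we fix $K$, consider $k\le K$, and write $D=D_K$. Note that $D$ now bounds the points $x^k$, but not the points $z^k$.

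\emph{Step 1: $\|P_k\|\le3qD$.} Define
\[G_k=u_k-\frac{q-2}3x^{k-1},\qquad H_k=P_k+\frac q3x^k .\]
We show by induction that $\|G_k\|\le qD$ and $\|H_k\|\le\frac73qD$, which implies the claim. Recall that
\begin{equation}\label{eq:zx}
z^k=x^{k-1}+t_k(x^k-x^{k-1}).
\end{equation}
If $\tau_k\le q$, then $u_k=z^{k-1}$ and $P_k=z^{k-1}-z^k$. Also, $\|z^j\|\le\frac23qD$ for $j\le k$ by \eqref{eq:zx}. Both bounds follow.

Now let $\tau_k>q$. By the equality in \eqref{eq:rho},
\[(1-\rho_k)t_{k-1}=\frac{q-2}3+\eta_k,\qquad\text{where}\quad0\le\eta_k=\frac{q-1}{3(\tau_k-1)}\le\frac{1-\rho_k}2 .\]
Moreover, $\theta_kt_k=q/3$. Substituting \eqref{eq:zx} into \eqref{eq:slopes} gives
\begin{align*}
G_k&=\rho_kG_{k-1}-(1-\rho_k)\frac{q-5}3x^{k-2}+\eta_k(x^{k-1}-x^{k-2}),\\
H_k&=\rho_kH_{k-1}+(1-\rho_k)\frac q3x^{k-1}+\theta_k(u_k-x^{k-1}).
\end{align*}
The first line gives $\|G_k\|\le qD$, and hence $\|u_k\|\le\frac43qD$. The second line and \eqref{eq:P1} then give
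\[\|H_k\|\le\rho_k\|H_{k-1}\|+(1-\rho_k)\Big(\frac{19q}9+\frac43\Big)D\le\frac73qD .\]

\emph{Step 2: proof of (i).} We need a term that absorbs the $r_k$ on the right side of \eqref{eq:master}. Let $\xi_k=\|z^k-x^{k-1}\|$. Expanding $\ell^k(x^{k-1})\le v_{k-1}$ gives
\[a_km_k+\tfrac12\big(\delta_k^2+\xi_k^2-\|z^{k-1}-x^{k-1}\|^2\big)\le a_kv_{k-1}.\]
Adding this to \eqref{eq:descent} and dropping $\frac12\delta_k^2$ on the left, we get
\[\gamma t_k^2(v_k-v_{k-1})+\tfrac12\big(\xi_k^2-\|z^{k-1}-x^{k-1}\|^2\big)\le\frac\alpha2\delta_k^2 .\]
Adding one quarter of this inequality to \eqref{eq:descent} yields
\begin{equation}\label{eq:comb}
\frac{5\gamma}4\Big(t_k^2v_k-t_k\big(t_k-\tfrac45\big)v_{k-1}\Big)+\frac18\big(\xi_k^2-\|z^{k-1}-x^{k-1}\|^2\big)\le a_km_k+\frac\kappa2\delta_k^2 .
\end{equation}
We multiply by $w_k$, sum over $k\le K$, and estimate the three resulting sums using $w_{k+1}\le(1+\sigma/\tau_k)w_k$.

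First, since $\sigma\le\frac14$,
\[9w_{k+1}t_{k+1}\big(t_{k+1}-\tfrac45\big)=w_{k+1}(\tau_k+1)\big(\tau_k-\tfrac75\big)\le w_k(\tau_k+\sigma)\big(\tau_k-\tfrac25\big)\le9w_kt_k^2 .\]
Together with $v_0\le LD^2/2$, this shows that the first sum is at least
\[\tfrac54\gamma w_Kt_K^2v_K-\tfrac18\alpha w_1D^2 .\]

Second, $z^0=x^0$ and $\|z^k-x^k\|=(1-3/\tau_k)\xi_k$. Also, $w_{k+1}(1-3/\tau_k)^2\le w_k(1-3/\tau_k)$ and $\xi_k^2\ge\frac12r_k^2-D^2$. So the second sum is at least
\[\frac38\sum_{k=1}^K\frac{w_k}{\tau_k}\xi_k^2\ge\sum_{k=1}^K\frac{w_k}{\tau_k}\Big(\frac3{16}r_k^2-\frac38D^2\Big).\]

Third, by \eqref{eq:master}, Step 1, $\kappa\sigma/2=1/8$, and Young's inequality, the sum on the right is at most
\[\frac\kappa2w_1D^2+\sum_{k=1}^K\frac{w_k}{\tau_k}\Big(\frac{r_k^2}8+3\kappa q^2Dr_k\Big)\le\frac\kappa2w_1D^2+\sum_{k=1}^K\frac{w_k}{\tau_k}\Big(\frac3{16}r_k^2+36\kappa^2q^4D^2\Big).\]

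The terms in $r_k^2$ cancel. Since $w_1\le w_K$ and $\sum_{k\le K}w_k/\tau_k\le w_K/\sigma=4\kappa w_K$, we conclude that
\[\frac54\gamma t_K^2v_K\le\Big(\frac\alpha8+2\kappa+144\kappa^3q^4\Big)D^2 .\]
As $q<12\kappa$, this proves (i).

\emph{Step 3: $D_k$ grows more slowly than $k^2$.} Define
\[U_k=\frac12r_k^2+\sum_{j=1}^ka_jc_j,\qquad E_k=U_k+\frac12\sum_{j=1}^k\delta_j^2,\qquad A_k=\sum_{j=1}^ka_j .\]
Then $r_k^2\le2E_k$ and $E_0=r_0^2/2$, and \eqref{eq:id} reads $E_k-E_{k-1}=-a_km_k$.

Sum \eqref{eq:descent}, using $t_1=1$, $t_j(t_j-1)\le t_{j-1}^2$, and $\alpha\le\kappa$. This gives $0\le E_0-E_k+\kappa(E_k-U_k)$, and hence
\[U_k\le E_0+(1-1/\kappa)E_k .\]
Next, $A_k\ell_{\rm all}^k(z)=-\sum_{j\le k}a_jc_j+\langle z^0-z^k,z\rangle$. By \eqref{eq:mem} and $r_0r_k\le E_k/\kappa+\kappa E_0$,
\[-A_km_k\le2U_k+r_0r_k\le(2-1/\kappa)E_k+(2+\kappa)E_0 .\]
Let $\bar E_k=E_k+(2+\kappa)E_0$ and $p=4-2/\kappa$. Since $2-1/\kappa\ge1$ and $a_k/A_k\le2/k$, we get $\bar E_k-\bar E_{k-1}\le(p/k)\bar E_k$. Thus, for $k\ge5$,
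\[\bar E_k\le\bar E_4\prod_{j=5}^k(1-p/j)^{-1}\le C_0\bar E_4k^p,\]
where $C_0$ is an absolute constant.

For the first four steps, let $Y_k=\max_{j<k}\sqrt{2E_j}$. The point $y^k$ is a convex combination of $z^0,\ldots,z^{k-1}$, so $\|y^k\|\le Y_k$. Since $f\ge0$ and $\nabla f(0)=0$,
\[E_k-E_{k-1}\le-a_kh^k(z^k)\le\alpha t_kY_k\big(\sqrt{2E_k}+Y_k\big).\]
Hence $E_1,\ldots,E_4$ are at most $E_0$ times a constant depending only on $\alpha$. As $D_k\le\max_{j\le k}r_j$, there is $C_1=C_1(\alpha)$ with
\begin{equation}\label{eq:apriori}
D_k\le C_1r_0k^{2-1/\kappa}\qquad\text{for all }k\ge1 .
\end{equation}

\emph{Step 4: proof of (ii).} By convexity, $f\big(x/(1+f(x))\big)\le1$, so $\|x\|\le\Lambda(1+f(x))$ for all $x$. Write (i) as $v_k\le C_2D_k^2/k^2$ with $C_2=C_2(\gamma,L)$. Then \eqref{eq:apriori} gives
\[\|x^k\|\le\Lambda+\Lambda C_1C_2r_0k^{-1/\kappa}D_k\le\Lambda+\tfrac12D_k\]
for all $k>k_0=\max\{1,\lceil(2\Lambda C_1C_2r_0)^\kappa\rceil\}$. For these $k$, it follows that $D_k\le\max\{D_{k-1},2\Lambda\}$. Therefore $\sup_kD_k\le\max\{C_1r_0k_0^2,\,2\Lambda\}$.

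\section{Proof of Corollary \ref{cor:pbm}}\label{app:pbm}
Here $x^k=z^k$, $y^k=z^{k-1}$, and $a_k=\gamma$. Following \cite{nesterov15}, let $L_\epsilon=M^{2/(1+\nu)}\epsilon^{-(1-\nu)/(1+\nu)}$. The weighted AM--GM inequality gives
\[\frac{M\delta_k^{1+\nu}}{1+\nu}=\frac{(L_\epsilon\delta_k^2)^{(1+\nu)/2}\epsilon^{(1-\nu)/2}}{1+\nu}\le\frac{L_\epsilon}2\delta_k^2+\frac\epsilon2 .\]
By Assumption \ref{asm:model}(b), it follows that
\begin{equation}\label{eq:holder}
f(x^k)\le m_k+\frac{L_\epsilon}2\delta_k^2+\frac\epsilon2 .
\end{equation}
Apply Lemma \ref{lem:key} with $\kappa=\max\{1,\gamma L_\epsilon\}$. Since $\sum_{k\le K}\tau_k\ge K\tau_K/2$,
\[\min_{1\le k\le K}f(x^k)\le\frac\epsilon2+\frac{32\kappa^2D^2}{\gamma K},\]
which is at most $\epsilon$ for the stated $K$.

It remains to bound the iterates when $\nu<1$ and the solution set is bounded. Choose $\epsilon_0$ with $\gamma L_{\epsilon_0}\le1$. Then \eqref{eq:holder} and \eqref{eq:id} give $r_k^2\le r_{k-1}^2-\gamma(2f(x^k)-\epsilon_0)$. So either $r_k\le r_{k-1}$, or $x^k$ lies in $\{x\in X:f(x)\le\epsilon_0/2\}$. This set is bounded because the solution set is, and hence $\{r_k\}$ is bounded.

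\section{Proof of Theorem \ref{thm:stall}}\label{app:stall}
We prescribe a trajectory on which the newest cut is always the highest one, and then interpolate a function through it. Interpolation was used to construct cycles of first-order methods in \cite{goujaud}. Our trajectory never revisits a point, because a full bundle would then be exact there. We use the following fact.

\emph{Interpolation theorem} \cite{taylor}: Given finitely many triples $(y^i,g^i,\phi_i)$, there is a convex $\alpha$-smooth $f$ with $f(y^i)=\phi_i$ and $\nabla f(y^i)=g^i$ if and only if, for all $i,j$,
\[\phi_i-\phi_j-\langle g^j,y^i-y^j\rangle\ge\frac1{2\alpha}\|g^i-g^j\|^2 .\]

By scaling $f$, assume that $\gamma=1$ and $L=\alpha>3/2$. Let $\beta_k=(t_k-1)/t_{k+1}\in[0,1)$. All constants below depend only on $\alpha$ and $\{t_k\}$.

A \emph{configuration} consists of points $x^k$ for $k\ge0$, a point $y^\star$, and numbers $\phi_k$ for $k\ge1$. We set $y^1=x^0$, define $y^{k+1}$ by \eqref{eq:mom}, and put
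\[g^k=y^k-x^k,\qquad g^\star=0,\qquad\phi_\star=0,\qquad h^j(x)=\phi_j+\langle g^j,x-y^j\rangle .\]
The \emph{margins} of the configuration are the numbers
\begin{align*}
I_{ij}&=\phi_i-h^j(y^i)-\frac1{2\alpha}\|g^i-g^j\|^2,&&i\ne j\text{ in }\{\star,1,2,\ldots\},\\
J_{kj}&=h^k(x^k)-h^j(x^k),&&k\ge1,\text{ with }1\le j<k\text{ or }j=\star .
\end{align*}
If we take the orthogonal sum of two configurations and add their numbers $\phi_k$, then the margins add. We will make all margins uniformly positive.

\emph{Step 1: late iterations.} Let $e_k,e'_k$, $k\in\mathbb Z$, be orthonormal vectors in a Hilbert space. Fix an integer $N\ge20$ with $3/N<4-6/\alpha$, and set
\[x^k=e_k+e_{k-1}+e_{k-2}+\frac1{\sqrt N}\sum_{i,j=0}^{N-1}e'_{k-i-j},\qquad y^\star=0 .\]
Then
\[x^k-x^{k-1}=e_k-e_{k-3}+\frac1{\sqrt N}\sum_{i=0}^{N-1}(e'_{k-i}-e'_{k-N-i}).\]
The function $\omega(d)=\langle x^k-x^{k-1},x^{k+d}-x^{k+d-1}\rangle$ is even and independent of $k$. Counting overlaps gives
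\[\omega(0)=4,\qquad\omega(1)=2-\frac3N,\qquad\omega(d)\le2-\frac6N\quad\text{for }|d|\ge2 .\]

Suppose first that $y^k=2x^{k-1}-x^{k-2}$ for all $k$, which is the limit $\beta_k=1$. Then
\[\langle g^j,x^i\rangle=\omega(i-j+1),\qquad\|g^k\|^2=G:=4+\frac6N .\]
Set $\phi_k=G+\frac16$. Since $y^i=x^i+g^i$, for indices other than $\star$ we obtain
\[J_{kj}=\omega(1)-\omega(k-j+1)\ge\frac3N,\qquad I_{ij}=\omega(1)-\omega(i-j+1)+\frac{\alpha-1}{2\alpha}\|g^i-g^j\|^2 .\]
The component of $g^k$ along the vectors $e_i$ is $-e_k+e_{k-1}+e_{k-3}-e_{k-4}$. There are three cases for $I_{ij}$.
\begin{itemize}
\item If $i\notin\{j-1,j-2\}$, then $I_{ij}\ge3/N$.
\item If $i=j-2$, then $\|g^i-g^j\|^2\ge1$, so $I_{ij}\ge1/6$.
\item If $i=j-1$, then $\|g^i-g^j\|^2\ge12$, so $I_{ij}\ge4-6/\alpha-3/N>0$.
\end{itemize}
The margins involving $\star$ are
\[J_{k\star}=\frac16,\qquad I_{i\star}\ge\frac16,\qquad I_{\star j}=\omega(1)-\frac16-\frac G{2\alpha}\ge\frac12-\frac5N\ge\frac14 .\]

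Now return to the true coefficients $\beta_k$. All vectors remain bounded, and the changes in $y^k$ and $g^k$ tend to zero as $k\to\infty$. Hence there are $K\ge2$ and $\eta,C>0$ such that all margins are at least $-C$, and those with no index in $\{1,\ldots,K\}$ are at least $\eta$. We take $K$ so large that also $\beta_{K-1},\beta_K\ge3/4$.

\emph{Step 2: early iterations.} We build a second configuration on the real line. Let $b_k=\max\{K+1-k,0\}$ and $b_\star=0$. Set $x^0=0$ and $x^k=y^k+b_k$, so that $g^k=-b_k$. The increments $d_k=x^k-x^{k-1}$ satisfy $d_1=b_1$ and $d_{k+1}=\beta_kd_k+b_{k+1}$. Thus $d_k\ge b_k$ and
\[y^{k+1}-y^k=b_k+\beta_kd_k\ge b_k .\]
The points $z^k=x^{k-1}+t_kd_k$ satisfy $z^k\ge x^k$ and $z^{k+1}=z^k+t_{k+1}b_{k+1}$. Therefore all $x^k$ and $y^k$ lie in $[0,z^K]$. Set $y^\star=z^K$.

Let $\psi'$ be the piecewise linear function through the points $(y^k,-b_k)$, $1\le k\le K+1$, extended by constants. Its slopes lie in $[0,1]$. Let $\psi$ be its antiderivative that vanishes on $[y^{K+1},\infty)$, and set $\phi_k=\psi(y^k)$. Then $\psi$ is convex and $1$-smooth, and it interpolates all the data, including those at $y^\star$. The interpolation theorem gives $\phi_i-h^j(y^i)\ge\frac12(b_i-b_j)^2$. Hence
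\[I_{ij}\ge\tfrac16(b_i-b_j)^2,\qquad J_{kj}=\phi_k-h^j(y^k)+(b_j-b_k)b_k\ge\tfrac12(b_j-b_k)^2\quad(1\le j<k).\]

It remains to consider $J_{k\star}=\phi_k-b_k^2$, which is zero for $k>K$. For $k\le K$, we have $\phi_k-\phi_{k+1}=(b_k-\frac12)(y^{k+1}-y^k)$. Since $d_K\ge5/2$,
\[J_{K\star}=\tfrac12(\beta_Kd_K-1)\ge\tfrac7{16},\qquad J_{k\star}-J_{k+1,\star}\ge\big(b_k-\tfrac12\big)(b_k-2)\ge0\quad(k<K).\]
So all margins of this configuration are nonnegative, and those with an index in $\{1,\ldots,K\}$ are at least $1/6$.

\emph{Step 3: embedding in $\R^n$.} Scale the points of the first configuration by $s=(12C)^{-1/2}$ and its numbers by $s^2$. In its orthogonal sum with the second configuration, all margins are at least $\eta'=\min\{1/12,s^2\eta\}$.

Keep only $\star$ and the indices $k\le T$. They involve at most $2T+2N+2$ of the vectors $e_i,e'_i$. Replace these by unit vectors in $\R^{n-1}$ whose pairwise inner products have absolute value at most $\zeta$. In each of $x^k,y^k,g^k$, the sum of the absolute values of the coefficients is bounded independently of $k$ and $T$. So every margin changes by $O(\zeta)$. For a small constant $\zeta$, all margins are at least $\eta'/2$, all vectors are bounded by a constant, and $\|x^k-y^\star\|\ge s$ for $0\le k\le T$.

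By Hoeffding's inequality, two independent normalized random sign vectors in $\R^{n-1}$ violate the inner product bound with probability at most $2e^{-\zeta^2(n-1)/2}$. By a union bound, the required vectors exist whenever $2T+2N+2\le e^{\zeta^2(n-1)/4}$. For large $n$, we may thus take $T\ge e^{\zeta^2n/5}$.

\emph{Step 4: the function.} Since the data are bounded and $I_{ij}\ge\eta'/2$, there is a constant $\mu\in(0,\alpha)$ such that the triples
\[\big(y^i,\ g^i-\mu y^i,\ \phi_i-\tfrac\mu2\|y^i\|^2\big)\]
satisfy the interpolation inequalities with $\alpha-\mu$ in place of $\alpha$. Add $\frac\mu2\|\cdot\|^2$ to their interpolant. This gives an $\alpha$-smooth, $\mu$-strongly convex $f$ with $f(y^i)=\phi_i$ and $\nabla f(y^i)=g^i$. In particular, $x^\star=y^\star$ and $f^\star=0$.

We show by induction that APBM follows the prescribed points for $k\le T$. The point $x^k=y^k-g^k$ minimizes $h^k+\frac12\|\cdot-y^k\|^2$. Since all $J_{kj}$ are positive, \eqref{eq:sandwich} forces $\hat f^k(x^k)=h^k(x^k)$. As $\hat f^k\ge h^k$, the point $x^k$ is also the unique solution of \eqref{eq:apbm}.

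Finally, $f(x^k)-f^\star\ge\mu s^2/2$ by strong convexity. The distance $R=\|x^0-x^\star\|$ lies between two positive constants. Replacing $f(x)$ by $f(Rx)/R^2$ and $x^0$ by $x^0/R$ completes the proof.

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}
By scaling $f$, assume that $L=2$. Let $\eta=2/\gamma$, so that $1\le K\le1/(160\eta)$. Let $e_0,\ldots,e_{4K}$ be the standard basis of $\R^{4K+1}$, with subscripts on other vectors denoting coordinates. Take
\[X=\operatorname{conv}\{2e_0,e_1,\ldots,e_{4K}\},\qquad x^0=2e_0,\]
\[f(x)=\langle e_0,x\rangle+F(x),\qquad F(x)=\frac12\|x\|^2-\eta\sum_{j=0}^{4K-1}x_jx_{j+1}.\]
Since $|F(x)-\frac12\|x\|^2|\le\eta\|x\|^2$, the quadratic $f$ is convex and $2$-smooth. Also, $D^2=5$.

We prove by induction that $z^k=e_k$ for $1\le k\le K$. Suppose that this holds for all earlier indices. If $k\ge2$, the nonzero coordinates of $y^k$ are
\begin{equation}\label{eq:ycoord}
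y^k_j=\frac{3j(j+1)}{k(k+1)(k+2)}\quad(1\le j\le k-2),\qquad y^k_{k-1}=\frac{6k}{(k+1)(k+2)} .
\end{equation}

\emph{The newest cut selects $e_k$.} Let $g=\nabla f(y^k)$ and $k\ge2$. For $1\le j\le k-1$, we have $y^k_{j-1}+y^k_{j+1}\le10y^k_j$, so $g_j\ge0$. Also, $g_0\ge0$ and $g_j=0$ for $j>k$, while $\gamma t_kg_k=-2t_ky^k_{k-1}\le-2$. Thus every vertex $u\ne e_k$ of $X$ satisfies
\[\langle\gamma t_kg+e_k-z^{k-1},u-e_k\rangle\ge2-1-\langle z^{k-1},u\rangle\ge0 .\]
For $k=1$, we have $g=3e_0-2\eta e_1$, and the left side equals $6\gamma-1$ or $3$. So in all cases $e_k$ solves the subproblem with $h^k$ in place of $\hat f^k$.

\emph{The older cuts are not higher at $e_k$.} For $2\le j\le k$, summing squares in \eqref{eq:ycoord} gives
\[\|y^j\|^2=\frac3{10j}+\frac6{5(j+1)}+\frac3{10(j+2)}+\frac{18(j-1)}{(j+1)(j+2)^2}.\]
Each term decreases over the integers $j\ge2$, and $\|y^1\|^2=4$. Hence $\|y^{j-1}\|^2-\|y^j\|^2\ge3/(10j^2)$. We also have $\|y^j\|^2\le6/j$ for $1\le j\le k$, because for $j\ge2$ the coordinates of $y^j$ sum to one and are at most $6/j$. Since $j\le1/(160\eta)$,
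\[F(y^{j-1})-F(y^j)\ge\frac3{20j^2}-\frac{18\eta}j\ge\frac{6\eta}j\qquad(2\le j\le k).\]
The cuts are $h^j(u)=\langle\nabla f(y^j),u\rangle-F(y^j)$. For $j<k$, it follows that
\[h^j(e_k)=-F(y^j)\le-F(y^k)-\eta y^k_{k-1}=h^k(e_k).\]
Both models lie between $h^k$ and $\max_{j\le k}h^j$ on $X$, by Appendix \ref{app:models}. Therefore $\hat f^k(e_k)=h^k(e_k)$, and so $z^k=e_k$. This completes the induction.

The point $x^K$ is a convex combination of $e_1,\ldots,e_K$, so $f(x^K)\ge(\frac12-\eta)/K\ge1/(4K)$. The average of $e_1,\ldots,e_{4K}$ shows that $f^\star\le1/(8K)$. Hence $f(x^K)-f^\star\ge1/(8K)=LD^2/(80K)$. The second inequality of the theorem follows from $K\ge\gamma L/1280$.

\end{document}
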